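\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\lc}{\langle}
\newcommand{\rc}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Large Sample Mean-Field Limits under Arbitrary Shared Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ diffusions with independent noises, steered by one control that may react in any way to all the data and to all past noise. We determine, up to universal constants, how far such a control can move the law of a sample from that of a fresh sample receiving the same control. In relative entropy on path space, the worst case is $T\gamma_N^2/N$. Here $T$ is the horizon, and $\gamma_N$ is a truncated Talagrand functional of the control set, measured in units of the noise. The result holds for every $N$, every $T$ and every compact control set. It requires no convexity, stability or regularity of the feedback, and it involves neither the state dimension nor a Lipschitz constant in the state. We deduce the rate $N^{-1/2}$ for the sampled optimization problem of Bo, Capponi and Liao with nondegenerate noise and bounded batch statistics, together with rates for its minimizers.
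\end{abstract}

\section{Introduction}

We consider $N$ samples that are carried through a noisy dynamical system by a common control. In the model of \cite{BCL}, sample $i$ has an input $X^i(0)\in\R^d$ and a label $Y^i$, and evolves by
\begin{equation}\label{eq:model}
dX^i(t)=f\big(t,\theta(t),X^i(t),\eta^N(t)\big)dt+\varepsilon\,dW^i(t),\qquad
\eta^N(t)=\frac1N\sum_{j=1}^N\rho(X^j(t)),
\end{equation}
with independent Brownian motions $W^i$. Write $Z^i=(Y^i,X^i)$ for the label and the whole path. The control $\theta$ takes values in a compact set $\Theta\subset\R^m$. For a loss $\ell$ and a regularizer $\mathcal R$, it is chosen to minimize
\begin{equation}\label{eq:JN}
J_N(\theta)=\E\Big[\frac1N\sum_{i=1}^N\ell(Z^i)+\mathcal R(\theta)\Big].
\end{equation}
The control only has to be adapted, so it can respond to each sample and to each noise. \cite{BCL} prove by compactness that values and minimizers converge as $N\to\infty$. They ask for the speed of convergence, its dependence on the dimension, and the link with a deterministic control problem. Unless $f$ is linear in $\theta$, they also need $\mathcal R$ to penalize the derivative of $\theta$.

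Behind these questions is a more basic one: how much can a controller gain by watching the individual samples, when it must send the same instruction to all of them? To measure the gain, regard $\vartheta=(\theta,\eta^N)$ as one shared signal, and feed it to a \emph{test sample} with fresh data and fresh noise. Let $\bar P$ be the law of the test sample and $P_i$ the law of $Z^i$. For a deterministic signal these laws coincide. In general, Girsanov's theorem bounds the relative entropy $H(P_i|\bar P)$ only by a multiple of $T$, with no decay in $N$.

Our \emph{main result}, Theorem~\ref{thm:main}, identifies the worst case over all dynamics and all adapted signals with values in a compact metric space $\Sigma$:
\begin{equation}\label{eq:intro}
c\,\frac{T\gamma_N(\Sigma)^2}{N}\ \le\ \sup\ \frac1N\sum_{i=1}^NH(P_i|\bar P)\ \le\ C\,\frac{T\gamma_N(\Sigma)^2}{N}.
\end{equation}
The constants $c$ and $C$ are universal. The metric on $\Sigma$ bounds the change of drift in units of the noise, and $\gamma_N(\Sigma)$ is the largest value of Talagrand's $\gamma_2$ functional on a subset with at most $2^N$ points. For a Euclidean set it is at most a constant times the Gaussian width. The lower bound is attained with deterministic data by a greedy rule without memory. Thus, in the worst case, no use of memory or planning improves on that rule by more than a constant factor.

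There are two obstacles to the upper bound. First, the backward Kolmogorov equation depends on the future of the signal, so It\^o's formula cannot be applied to its solution. Second, path laws under rapidly oscillating signals do not form a totally bounded set in total variation, so they cannot be covered by a finite family. If each sample had an influence of order $1/N$ on the signal, Girsanov's theorem would remove that influence at an entropy cost of order $T/N$. A general feedback can depend abruptly on every sample.

We proceed in three steps. We replace the signal by a random code, and solve a backward recursion that reads only the code. For each fixed code there is no anticipation, and the price of selecting the code is its relative entropy (Section~\ref{sec:abstract}). We then construct a code that is blank most of the time and occasionally reveals one link of a chain approximating the signal. Its cost in a time step is proportional to the length of the step. Its decoding error is absorbed by the variance that the noise creates in the same step, so errors do not compound (Section~\ref{sec:chain}). Finally, we let the step tend to zero and construct the matching example (Section~\ref{sec:cont}).

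\medskip
\noindent{\bf Connections to Earlier Work.}
For shared controls, the closest quantitative results are those of \cite{LMMZ}. They treat purely common noise, and obtain rates for short horizons or under convexity. \cite{EHL} study noiseless dynamics without interaction. \cite{GGL} compare feedback and deterministic controls for finite-state particles with a common action, with constants from Gronwall's lemma. When each particle has its own control, rates for the values are due to \cite{CDJS}, \cite{DDJ} and \cite{Munoz}. Entropic propagation of chaos, as in \cite{JW}, \cite{Lacker} and \cite{AL}, uses a pairwise or smooth dependence on the empirical measure. We know of no published bound of the form \eqref{eq:intro} for general feedback.

In learning theory, \cite{Marion} bounds the generalization error of neural ODEs, with constants exponential in the size of the weights. \cite{FA} show that noise between layers controls the covering numbers of a composition. Their bound grows with the number of layers, and the weights do not react to the noise.

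Several of our tools are borrowed. The change of measure on codes is the PAC-Bayesian method; see \cite{Catoni}, \cite{Seldin} for martingales, and \cite{AB} for its combination with chaining. Estimating a telescoping sum from one random term follows \cite{RG}. For linear dynamics we use the reverse hypercontractivity of \cite{Borell}, which \cite{LvHV} applied to converses in information theory. The greedy rule is the collective ratchet of \cite{CDP}, and its analysis rests on \cite{Tal87}.

\medskip
Section~\ref{sec:setup} states the entropy bounds. Section~\ref{sec:discrete} proves them in discrete time, and Section~\ref{sec:cont} treats diffusions. Section~\ref{sec:opt} derives rates for values and minimizers. Section~\ref{sec:resnet} interprets the results for residual networks, and Section~\ref{sec:concl} concludes. Two auxiliary proofs are in the Appendix.

\section{Sampled System and its Test Law}\label{sec:setup}

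Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $\lc\mu,h\rc=\int h\,d\mu$, and $\|\cdot\|$ for the norm of $L^2(0,T)$.

\subsection{Shared Signals}

Let $(W^1,\dots,W^N)$ be a standard Brownian motion in $(\R^p)^N$ with respect to a filtration $(\mathcal F_t)$. Let the pairs $(Y^i,X^i(0))$ be i.i.d.\ and $\mathcal F_0$-measurable, with law $\nu$ on $\R^d\times\R^d$. A \emph{signal} is any progressively measurable process $\vartheta$ with values in a set $\Sigma$. For a matrix $\varepsilon\in\R^{d\times p}$, consider
\begin{equation}\label{eq:sde}
dX^i(t)=f_0(t,X^i(t))\,dt+\varepsilon\big[b(t,\vartheta(t),X^i(t))\,dt+dW^i(t)\big],\qquad t\in[0,T].
\end{equation}
We use the following assumption.
\begin{itemize}
\item[{\bf(A$_\Sigma$)}]
\begin{enumerate}
\item[(i)] $(\Sigma,\dd)$ is a compact metric space with at least two points;
\item[(ii)] $f_0$ and $b$ are Borel, bounded at $x=0$, and Lipschitz in $x$ uniformly in the other variables;
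\item[(iii)] $|b(t,v,x)-b(t,v',x)|\le\dd(v,v')$ for all $t,x$ and $v,v'\in\Sigma$.
\end{enumerate}
\end{itemize}
The constants in (ii) will not enter any estimate.

Let $\mathcal Z=\R^d\times C([0,T];\R^d)$. For a deterministic Borel path $v:[0,T]\to\Sigma$, let $\mu^v$ be the law on $\mathcal Z$ of $Z^1=(Y^1,X^1)$ when $\vartheta=v$. Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
H(\mu^v|\mu^{v'})\le\frac12\int_0^T\dd(v(t),v'(t))^2dt,
\end{equation}
and likewise on every interval $[0,t]$. In particular $\mu^v$ depends measurably on $v$. Substituting the realized signal gives a random measure $\mu^\vartheta$, the \emph{test law}. Its time marginals solve the linear Fokker--Planck--Kolmogorov (FPK) equation driven by $\vartheta$. We set
\[
P_i=\mathrm{Law}(Z^i),\qquad \bar P=\E[\mu^\vartheta].
\]

\begin{definition}
For a finite metric space $(S,\dd)$, let
\[
\gamma_2(S,\dd)=\min\ \max_{s\in S}\ \sum_{j\ge0}2^{j/2}\,\dd(s,S_j),
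\]
where the minimum is over subsets $S_j\subset S$ with $|S_0|=1$ and $|S_j|\le2^{2^j}$. Set
\[
\gamma_N=\gamma_N(\Sigma)=\sup\{\gamma_2(S,\dd):\ S\subset\Sigma,\ |S|\le2^N\}.
\]
\end{definition}
The notation $\gamma_2(S,\dd)$, with two arguments, always refers to Talagrand's functional. The majorizing measure theorem \citep{Tal87,Tal01} states that a centered Gaussian process $(G_s)_{s\in S}$ with $\E(G_s-G_{s'})^2=\dd(s,s')^2$ satisfies
\begin{equation}\label{eq:mm}
c\,\gamma_2(S,\dd)\le\E\max_sG_s\le C\,\gamma_2(S,\dd).
\end{equation}
For $\Sigma\subset\R^m$ with the Euclidean metric, it follows that $\gamma_N\le Cw(\Sigma)$. Here $w(\Sigma)=\E\sup_{v\in\Sigma}g\cdot v$ is the Gaussian width, with $g$ standard normal. For the unit ball, $\gamma_N^2$ is of order $\min\{m,N\}$.

\subsection{The Entropy Bounds}

\begin{theorem}\label{thm:main}
Let $N\ge1$, $T>0$, and put $I=C_0T\gamma_N^2$ with $C_0=21000$.
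\begin{enumerate}
\item[\rm(i)] Let {\bf(A$_\Sigma$)} hold. For every signal and all bounded Borel $h_1,\dots,h_N:\mathcal Z\to\R$,
\begin{equation}\label{eq:exp}
\E\exp\Big\{\sum_{i=1}^N\Big(h_i(Z^i)-\frac12\log\lc\mu^\vartheta,e^{2h_i}\rc\Big)-I\Big\}\le1.
\end{equation}
Moreover,
\begin{equation}\label{eq:entropy}
\sum_{i=1}^NH(P_i|\bar P)\le2C_0T\gamma_N^2.
\end{equation}
\item[\rm(ii)] For every $\Sigma$ as in {\bf(A$_\Sigma$)}, there are a system satisfying {\bf(A$_\Sigma$)} and a signal such that $H(P_i|\bar P)\ge cT\gamma_N^2/N$ for all $i$. One can take $d=p=2$, $\varepsilon$ the identity, deterministic data, and $\vartheta(t)$ a symmetric function of the current states.
\end{enumerate}
\end{theorem}

The proof has three parts:
\begin{itemize}
\item[(a)] a discrete-time form of \eqref{eq:exp}, valid whenever each step admits a code (Proposition~\ref{prop:abstract});
\item[(b)] the construction of a code with the right cost (Lemma~\ref{lem:chain});
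\item[(c)] the passage to continuous time, and the lower bound (Section~\ref{sec:cont}).
\end{itemize}

\begin{corollary}\label{cor:conc}
Let {\bf(A$_\Sigma$)} hold.
\begin{enumerate}
\item[\rm(i)] For Borel $g:\mathcal Z\to[-1,1]$, the error $D_g=\frac1N\sum_ig(Z^i)-\lc\mu^\vartheta,g\rc$ satisfies
\[
\E e^{ND_g^2/8}\le\sqrt2\,e^I,\qquad \E D_g^2\le\frac{8I+3}N.
\]
\item[\rm(ii)] If $(Z^1,\dots,Z^N)$ is exchangeable and $k\le N$, then
\[
H\big(\mathrm{Law}(Z^1,\dots,Z^k)\,\big|\,\E[(\mu^\vartheta)^{\otimes k}]\big)\le4k^2I/N.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $h_i=\lambda g$ in \eqref{eq:exp}. Hoeffding's lemma gives $\E\exp(\lambda ND_g-\lambda^2N)\le e^I$. Integrating against the density $\sqrt{N/\pi}\,e^{-N\lambda^2}$ yields the first bound in (i), and Jensen's inequality yields the second. For (ii), form $\lfloor N/k\rfloor\ge N/(2k)$ disjoint groups of $k$ samples. Each group is one sample in $\R^{kd}$, for the metric $\sqrt k\,\dd$. Now apply \eqref{eq:entropy}.
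\end{proof}

\begin{remark}
The set $\Sigma$ may be infinite-dimensional. Let it be the unit H\"older ball of order $s\ge1$ of periodic vector fields on $\R^d$, with the uniform metric, and let $b(t,v,x)=v(x)$. Then all agents use the same function of their own state, selected in any way from the history of the population. The entropy estimates of \cite{KT} give $\gamma_N\le C_{s,d}\sum_{2^j\le N}2^{j/2-js/d}$. The average entropy is therefore at most a constant times $T/N$ if $s>d/2$, $T\log^2(2N)/N$ if $s=d/2$, and $TN^{-2s/d}$ if $s<d/2$.
\end{remark}

When the drift is linear in the signal, its energy can replace both the horizon and the size of $\Sigma$.
\begin{itemize}
\item[{\bf(A$_\Phi$)}] $\Sigma=\R^m$, signals have paths in $L^2(0,T)$, $f_0$ is as above, and $b(t,v,x)=\Phi(t,x)v$. The matrix $\Phi$ is Borel, Lipschitz in $x$ uniformly in $t$, and has operator norm at most $\Lambda$, where $\Lambda>0$.
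\end{itemize}

\begin{theorem}\label{thm:linear}
Let {\bf(A$_\Phi$)} hold, and let $v^0\in L^2(0,T;\R^m)$ be deterministic. Then \eqref{eq:exp} holds with the random variable $I=\Lambda^2\|\vartheta-v^0\|^2$, and
\[
\sum_{i=1}^NH(P_i|\bar P)\le2\Lambda^2\,\E\|\vartheta-v^0\|^2.
\]
\end{theorem}

\section{Coding of the Signal in Discrete Time}\label{sec:discrete}

\subsection{A Backward Recursion Driven by a Code}\label{sec:abstract}

All spaces in this section are standard Borel. Let $P_v(x,\cdot)$, $v\in\Sigma$, be Markov kernels, jointly measurable in $(v,x)$.

\begin{definition}\label{def:code}
A code with defect $\tau\ge0$ consists of a kernel $Q_v$ from $\Sigma$ to an alphabet $\mathbb A$ and a decoder $R$. The decoder maps each bounded Borel function $U$ to a bounded Borel function $RU(a,x)$ such that, for all $v$ and $x$,
\begin{align}
\int RU(a,x)\,Q_v(da)&\ge\log P_ve^U(x)-\tau,\label{eq:C1}\\
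\int e^{2RU(a,x)}\,Q_v(da)&\le P_ve^{2U}(x).\label{eq:C2}
\end{align}
If $U$ is jointly Borel and uniformly bounded in an additional parameter, the same is required of $RU$.
\end{definition}

The encoder $Q_v$ knows neither $x$ nor $U$, and the decoder does not know $v$. One letter can therefore serve all $N$ samples.

Consider $n$ steps, with kernels $P_{k,v}$ from $\mathcal Z_{k-1}$ to $\mathcal Z_k$ and a filtration $(\mathcal G_k)$. Let $Z^i_k\in\mathcal Z_k$ be adapted, with $Z_0^1,\dots,Z_0^N$ i.i.d.\ of law $\nu$. Let $\vartheta_k$ be $\mathcal G_{k-1}$-measurable. Given $\mathcal G_{k-1}$, assume that $Z_k^1,\dots,Z_k^N$ are independent with laws $P_{k,\vartheta_k}(Z^i_{k-1},\cdot)$. The test law is $\mu_n^\vartheta=\nu P_{1,\vartheta_1}\cdots P_{n,\vartheta_n}$.

\begin{proposition}\label{prop:abstract}
Suppose that each step $k$ has a code $(Q_v,R_k)$ with defect $\tau$. Let $\pi_1,\dots,\pi_n$ be probability measures on $\mathbb A$. Then, for bounded Borel $h_i$,
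\[
\E\exp\Big\{\sum_{i=1}^N\Big(h_i(Z^i_n)-\frac12\log\lc\mu_n^\vartheta,e^{2h_i}\rc\Big)-\sum_{k=1}^nH(Q_{\vartheta_k}|\pi_k)-Nn\tau\Big\}\le1.
\]
\end{proposition}

\begin{proof}
For a deterministic word $a=(a_1,\dots,a_n)$, define
\[
U_n^{i,a}=h_i,\qquad U_{k-1}^{i,a}=(R_kU_k^{i,a})(a_k,\cdot).
\]
Then $U_k^{i,a}$ depends only on $a_{k+1},\dots,a_n$. Put
\[
M^a=\sum_{i=1}^N\Big\{U_0^{i,a}(Z_0^i)-\log\lc\nu,e^{U_0^{i,a}}\rc+\sum_{k=1}^n\Big[U_k^{i,a}(Z_k^i)-\log P_{k,\vartheta_k}e^{U_k^{i,a}}(Z_{k-1}^i)\Big]\Big\}.
\]
The functions $U_k^{i,a}$ are deterministic. Conditioning successively on $\mathcal G_{n-1},\dots,\mathcal G_0$, and then using the independence of the $Z_0^i$, gives $\E e^{M^a}=1$. With $\pi=\bigotimes_k\pi_k$, we obtain
\begin{equation}\label{eq:meanone}
\E\int e^{M^a}\pi(da)=1.
\end{equation}

Now fix a realization of the samples and of the signal, and let $Q=\bigotimes_kQ_{\vartheta_k}$. The variational formula for relative entropy gives
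\begin{equation}\label{eq:DV}
\log\int e^{M^a}\pi(da)\ge\int M^a\,Q(da)-\sum_kH(Q_{\vartheta_k}|\pi_k).
\end{equation}
Regroup the terms of $M^a$ as
\[
M^a=\sum_{i=1}^N\Big\{h_i(Z_n^i)-\log\lc\nu,e^{U_0^{i,a}}\rc+\sum_{k=1}^n\Big[U_{k-1}^{i,a}-\log P_{k,\vartheta_k}e^{U_k^{i,a}}\Big](Z_{k-1}^i)\Big\}.
\]
In the $k$-th bracket, integrate first in $a_k$, on which $U_k^{i,a}$ does not depend. By \eqref{eq:C1}, the $Q$-mean of the bracket is at least $-\tau$. Also,
\[
\int\log\lc\nu,e^{U_0^{i,a}}\rc\,Q(da)\le\frac12\log\int\lc\nu,e^{2U_0^{i,a}}\rc\,Q(da)\le\frac12\log\lc\mu_n^\vartheta,e^{2h_i}\rc.
\]
The first inequality is Jensen's. The second applies \eqref{eq:C2} to $a_1$, then to $a_2$, and so on. Insert these bounds in \eqref{eq:DV}, exponentiate, and use \eqref{eq:meanone}.
\end{proof}

\subsection{A Code for Lipschitz Drifts}\label{sec:chain}

Call a step \emph{Gaussian} if $P_v(x,\cdot)$ is the law of $F(x,\mathsf m(v,x)+\xi)$, where $\xi$ is standard normal in $\R^p$ and $F,\mathsf m$ are Borel.

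\begin{lemma}\label{lem:chain}
Let $\Sigma$ be as in {\bf(A$_\Sigma$)}, and let $0<\delta\gamma_N\le1/200$. There are a finite alphabet, an encoder $Q_v$, a probability measure $\pi$ and a number $\tau$ such that
\[
H(Q_v|\pi)+N\tau\le C_0\delta^2\gamma_N^2\qquad\text{for all }v\in\Sigma,
\]
and such that every Gaussian step with $|\mathsf m(v,x)-\mathsf m(v',x)|\le\delta\,\dd(v,v')$ has a decoder with defect $\tau$.
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_N$. Two-point subsets show that $\operatorname{diam}\Sigma\le\gamma$.

\smallskip
\noindent\emph{Step 1: a net and its chains.}
Select points of $\Sigma$ one at a time, each as far as possible from those already selected. Stop after $2^N$ points, or when $\Sigma$ is exhausted. Call the resulting set $S$, and let $r=\max_v\dd(v,S)$. Distinct points of $S$ are at distance at least $r$. We claim that
\begin{equation}\label{eq:radius}
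Nr^2\le2\gamma^2.
\end{equation}
If $r>0$, then $|S|=2^N$. Let $j$ be the largest integer with $2^j<N$, or $j=0$ if $N=1$. Every admissible $S_j$ misses a point of $S$. Hence $\gamma\ge2^{j/2}r\ge\sqrt{N/2}\,r$, which proves \eqref{eq:radius}.

Take sets $S_0=\{s_0\},S_1,\dots,S_J=S$ that attain $\gamma_2(S,\dd)$. For $v\in\Sigma$, let $s(v)$ be a nearest point of $S$, and let $s_j(v)$ be a point of $S_j$ nearest to $s(v)$. Break ties by a fixed order.

A \emph{link} is a triple $e=(j,s,s')$ with $1\le j\le J$, $s\in S_{j-1}$ and $s'\in S_j$. Its length is $l(e)=\dd(s,s')$. By the triangle inequality, the links $e_j(v)=(j,s_{j-1}(v),s_j(v))$ satisfy
\begin{equation}\label{eq:links}
\sum_{j=1}^J2^{j/2}\,l(e_j(v))\le(1+\sqrt2)\gamma\le3\gamma.
\end{equation}

\noindent\emph{Step 2: the encoder.}
The alphabet consists of all links and a blank letter. For $e=(j,s,s')$, set
\[
D=1728,\qquad \mathsf p(e)=D\delta^2\gamma\,2^{-j/2}l(e),\qquad \bar{\mathsf p}=3D\delta^2\gamma^2\le\tfrac12.
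\]
By \eqref{eq:links}, $\sum_j2^j\mathsf p(e_j(v))\le\bar{\mathsf p}$. Let $Q_v$ give mass $\mathsf p(e_j(v))$ to each $e_j(v)$, and the remaining mass to the blank. Let $\pi$ give mass $\bar{\mathsf p}\,2^{-j}/(|S_{j-1}||S_j|)$ to each link of level $j$, and the remaining mass to the blank.

The ratio $Q_v/\pi$ is at most $|S_{j-1}||S_j|\le\exp(2^{j+1})$ at $e_j(v)$. At the blank it is at most $1/(1-\bar{\mathsf p})$. Therefore
\begin{equation}\label{eq:cost}
H(Q_v|\pi)\le\sum_j2^{j+1}\mathsf p(e_j(v))+\log\frac1{1-\bar{\mathsf p}}\le4\bar{\mathsf p}.
\end{equation}
Set $\tau=72\delta^2r^2$. By \eqref{eq:radius} and \eqref{eq:cost}, $H(Q_v|\pi)+N\tau\le(12D+144)\delta^2\gamma^2\le C_0\delta^2\gamma^2$.

\smallskip
\noindent\emph{Step 3: the noise controls the sensitivity to the signal.}
Fix $x$ and $U$. Let $G=e^{U(F(x,\cdot))}$ and $g_v=\mathcal N(\mathsf m(v,x),\mathrm{Id})$, and define
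\[
A(v)=\log\lc g_v,G\rc,\qquad B(v)=\frac12\log\lc g_v,G^2\rc,\qquad
\varsigma(v)=\frac{\sqrt{\operatorname{Var}_{g_v}G}}{\lc g_v,G\rc}.
\]
These functions are continuous in $v$, and $B=A+\frac12\log(1+\varsigma^2)$. The conditions \eqref{eq:C1}--\eqref{eq:C2} now read
\begin{equation}\label{eq:goal}
\int RU\,dQ_v\ge A(v)-\tau,\qquad\frac12\log\int e^{2RU}dQ_v\le B(v).
\end{equation}

Let $L_y(\xi)=e^{y\cdot\xi-|y|^2/2}$. Its derivative in $y$ along a unit vector $u$ has second moment $e^{|y|^2}(1+(u\cdot y)^2)$. Hence $y\mapsto L_y$ is $2$-Lipschitz from $\{|y|\le1/2\}$ into $L^2$ of the standard normal law. All differences of means lie in this ball, because $\delta\operatorname{diam}\Sigma\le1/200$. Apply the Cauchy--Schwarz inequality in $L^2(g_v)$ to $G-\lc g_v,G\rc$ and $(dg_w-dg_{w'})/dg_v$. This gives
\begin{equation}\label{eq:CS}
\big|e^{A(w)-A(v)}-e^{A(w')-A(v)}\big|\le2\delta\,\dd(w,w')\,\varsigma(v),\qquad v,w,w'\in\Sigma.
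\end{equation}
In particular, $|e^{A(w)-A(v)}-1|\le\varsigma(v)/4$. Let $\varsigma_*=\min_v\varsigma(v)$.

If $\varsigma_*\ge1$, then $e^{A(w)-A(v)}\le1+\varsigma(v)/4\le(1+\varsigma(v)^2)^{1/2}$ for all $v,w$. Thus $\max A\le\min B$, and the constant $RU(a,x)=\max A$ satisfies \eqref{eq:goal}.

Suppose from now on that $\varsigma_*<1$. Use \eqref{eq:CS} at a minimizer $v$ of $\varsigma$. Both exponentials are then at least $3/4$. Together with $\log(1+u)\ge u/2$ on $[0,1]$, this yields
\begin{equation}\label{eq:gap}
|A(w)-A(w')|\le3\delta\varsigma_*\dd(w,w'),\qquad B(w)\ge A(w)+\varsigma_*^2/4,\qquad w,w'\in\Sigma.
\end{equation}

\noindent\emph{Step 4: the decoder.}
For a link $e=(j,s,s')$ with $\mathsf p(e)>0$, put $z(e)=(A(s')-A(s))/\mathsf p(e)$. Put $z=0$ at all other letters. Telescoping, \eqref{eq:gap} and \eqref{eq:links} give
\[
\int z\,dQ_v=A(s(v))-A(s_0),\qquad
\int z^2dQ_v\le\frac{9\varsigma_*^2}{D\gamma}\sum_j2^{j/2}l(e_j(v))\le\frac{\varsigma_*^2}{64}.
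\]
Let $\psi(z)=z\mathbf 1_{\{|z|\le1/2\}}$, and define
\[
RU(a,x)=A(s_0)+\psi(z(a))+\frac{\varsigma_*^2}8-\frac\tau2.
\]
We have $|\psi(z)-z|\le2z^2$ and $e^{2\psi(z)}\le1+2\psi(z)+4\psi(z)^2\le1+2z+8z^2$. By \eqref{eq:gap},
\[
|A(s(v))-A(v)|\le3\delta\varsigma_*r\le\frac{\varsigma_*^2}{16}+\frac\tau2.
\]
Consequently,
\begin{align*}
\int RU\,dQ_v&\ge A(v)-\tau+\Big(\frac18-\frac1{32}-\frac1{16}\Big)\varsigma_*^2\ge A(v)-\tau,\\
\frac12\log\int e^{2RU}dQ_v&\le A(v)+\Big(\frac18+\frac1{16}+\frac1{16}\Big)\varsigma_*^2\le B(v).
\end{align*}
This is \eqref{eq:goal}. The decoder is bounded because $|A|\le\sup|U|$. It is Borel in $x$ and in any parameter, because the extrema over $\Sigma$ can be taken over a countable dense set.
\end{proof}

\subsection{A Code for Linear Drifts}

We use the following case of reverse hypercontractivity \citep{Borell}. If $\xi_1,\xi_2$ are independent standard normal vectors and $\phi$ is a Borel function with $\log\phi$ bounded, then
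\begin{equation}\label{eq:borell}
\E\log\E\Big[\phi\Big(\frac{\xi_1+\xi_2}{\sqrt2}\Big)\,\Big|\,\xi_1\Big]\ge2\log\E\sqrt{\phi(\xi_1)}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Consider a Gaussian step with $\mathsf m(v,x)=\delta\Phi(x)v$, where $\Phi$ has operator norm at most $\Lambda$. It has a code with defect $0$ and encoder $Q_v=\mathcal N(\sqrt2\Lambda\delta v,\mathrm{Id})$. For this encoder, $H(Q_v|Q_{v'})=\Lambda^2\delta^2|v-v'|^2$.
\end{lemma}

\begin{proof}
Fix $x$. Let $G$ be as in Step 3 above, and let $K=\Phi(x)/(\sqrt2\Lambda)$. Take $a\sim Q_v$ and standard normal vectors $\xi',\xi''$, all independent. Put
\[
\zeta=Ka+(\tfrac12\mathrm{Id}-KK^\top)^{1/2}\xi',\qquad
RU(a,x)=\frac12\log\E\big[G^2(\zeta+\xi''/\sqrt2)\,\big|\,a\big].
\]
The function $RU$ does not depend on $v$. Since $\zeta\sim\mathcal N(\mathsf m(v,x),\frac12\mathrm{Id})$, \eqref{eq:C2} holds with equality. By Jensen's inequality, the mean of $RU$ can only decrease if we condition on $(a,\zeta)$ in place of $a$. Then \eqref{eq:borell}, with $\phi=G^2(\mathsf m(v,x)+\cdot)$, gives \eqref{eq:C1}.
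\end{proof}

\section{Entropy of Large Sampled Diffusions}\label{sec:cont}

\subsection{The Upper Bounds}

Let $t_k=kT/n$ and $\delta=\sqrt{T/n}$. A \emph{step signal} equals an $\mathcal F_{t_{k-1}}$-measurable variable $\vartheta_k$ on each interval $(t_{k-1},t_k]$. Its Euler scheme is
\begin{equation}\label{eq:euler}
\begin{aligned}
X^i_k&=X^i_{k-1}+\int_{t_{k-1}}^{t_k}f_0(t,X^i_{k-1})\,dt
+\delta\varepsilon\Big[\mathsf m_k(\vartheta_k,X^i_{k-1})+\frac{W^i(t_k)-W^i(t_{k-1})}\delta\Big],\\
\mathsf m_k(v,x)&=\frac1\delta\int_{t_{k-1}}^{t_k}b(t,v,x)\,dt.
\end{aligned}
\end{equation}
The histories $Z_k^i=(Y^i,X_0^i,\dots,X_k^i)$ fit Section~\ref{sec:abstract}, with Gaussian steps. Linear interpolation identifies $Z_n^i$ with an element of $\mathcal Z$. The following lemma is proved in the Appendix. Under {\bf(A$_\Phi$)}, $\dd$ denotes the Euclidean metric.

\begin{lemma}\label{lem:euler}
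Let {\bf(A$_\Sigma$)} or {\bf(A$_\Phi$)} hold. For every signal $\vartheta$ there are step signals $\vartheta^n$ such that, almost surely along a subsequence,
\[
\int_0^T\dd(\vartheta^n,\vartheta)^2dt\to0,\qquad Z_n^i\to Z^i\ \text{in }\mathcal Z,\qquad \mu_n^{\vartheta^n}\to\mu^\vartheta\ \text{weakly}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:linear}]
Under {\bf(A$_\Sigma$)}, $\mathsf m_k$ is $\delta$-Lipschitz in $v$. For large $n$, Lemma~\ref{lem:chain} applies. The total penalty in Proposition~\ref{prop:abstract} is then at most $nC_0\delta^2\gamma_N^2=I$.

Under {\bf(A$_\Phi$)}, choose deterministic step functions $v^{0,n}\to v^0$ in $L^2$. Use Lemma~\ref{lem:gauss} with $\pi_k=Q_{v_k^{0,n}}$. The penalty is $\Lambda^2\|\vartheta^n-v^{0,n}\|^2$, which tends to $I$.

In both cases, Lemma~\ref{lem:euler} and Fatou's lemma give \eqref{eq:exp} for bounded continuous $h_i$. A bounded Borel $h_i$ is a limit in $L^1(P_i+\bar P)$ of uniformly bounded continuous functions. Along such a sequence, both $h_i(Z^i)$ and $\lc\mu^\vartheta,e^{2h_i}\rc$ converge in probability. So \eqref{eq:exp} extends to Borel functions.

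Two applications of Jensen's inequality to \eqref{eq:exp} give
\[
\sum_{i=1}^N\Big(\lc P_i,2h_i\rc-\log\lc\bar P,e^{2h_i}\rc\Big)\le2\,\E I.
\]
The supremum of the left side over $h_1,\dots,h_N$ is $\sum_iH(P_i|\bar P)$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

Let $\mathbb T=\R/\mathbb Z$, and let $u_1,\dots,u_N$ be independent and uniform on $\mathbb T$. The next lemma is also proved in the Appendix.

\begin{lemma}\label{lem:random}
There are a finite set $S'\subset\Sigma$ and a bounded function $\varphi:\mathbb T\times\Sigma\to\R$ with the following properties. It is $1$-Lipschitz in $v$, Lipschitz in $u$ uniformly in $v$, and $\int\varphi(u,v)\,du=0$ for every $v$. Moreover,
\[
\beta:=\E\max_{v\in S'}\frac1N\sum_{i=1}^N\varphi(u_i,v)\ge\frac{c\,\gamma_N}{\sqrt N}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Start all samples at $0\in\R^2$, with label $0$. For a frequency $\omega>0$, take $f_0=0$ and
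\[
b(t,v,x)=\big(0,\varphi(\omega x_1,v)\big),\qquad
\vartheta(t)=\operatorname*{arg\,max}_{v\in S'}\sum_{i=1}^N\varphi(\omega X_1^i(t),v),
\]
with ties broken by a fixed order on $S'$. Then $X_1^i=W_1^i$, and
\[
X_2^i(T)=W_2^i(T)+\int_0^T\varphi(\omega W_1^i(t),\vartheta(t))\,dt.
\]
The integrand is a bounded Borel function of a Brownian motion on $\mathbb T^N$ run at speed $\omega^2$. By symmetry in $i$, its mean under the uniform law is $\beta$. The ergodic theorem shows that the integral tends to $T\beta$ in probability as $\omega\to\infty$. So the law of $X_2(T)$ under $P_i$ converges weakly to $\mathcal N(T\beta,T)$.

Now let $v$ be a deterministic path. Since $\varphi(\cdot,v(t))$ has mean zero, exponential mixing on $\mathbb T$ gives
\[
\big|\E[\varphi(\omega W_1^i(t),v(t))\mid\mathcal F_s]\big|\le C\sup|\varphi|\;e^{-c\omega^2(t-s)},\qquad s\le t.
\]
Hence
\begin{equation}\label{eq:average}
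\sup_v\E\Big|\int_0^T\varphi(\omega W_1^i(t),v(t))\,dt\Big|^2\le\frac{CT\sup|\varphi|^2}{\omega^2}.
\end{equation}
So the law of $X_2(T)$ under $\bar P$ converges weakly to $\mathcal N(0,T)$. Relative entropy decreases under projections and is jointly lower semicontinuous. Therefore $\liminf_{\omega\to\infty}H(P_i|\bar P)\ge T\beta^2/2$. Taking $\omega$ large completes the proof.
\end{proof}

\section{Convergence Rates for Values and Minimizers}\label{sec:opt}

We return to \eqref{eq:model}--\eqref{eq:JN}, with i.i.d.\ data. The loss $\ell\ge0$ is a Borel function on $\mathcal Z$. The regularizer $\mathcal R$ is any Borel function on $L^2(0,T;\Theta)$ with values in $[0,\infty]$, not identically infinite. Let $V_N$ be the infimum of $J_N$ over progressively measurable controls on arbitrary filtered spaces. This class contains the relaxed controls of \cite{BCL}. Their regularizer $\lambda_1\|\theta\|^2+\lambda_2\|\theta'\|^2$ is allowed, including $\lambda_2=0$.

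\subsection{General Dynamics}

\begin{itemize}
\item[{\bf(A$_f$)}]
\begin{enumerate}
\item[(i)] $\Theta\subset\R^m$ is compact, and $\rho:\R^d\to[-1,1]^q$ is Lipschitz;
\item[(ii)] on $[0,T]\times\Theta\times\R^d\times[-1,1]^q$, the function $f$ is Borel, bounded at $x=0$, and uniformly Lipschitz in $(\theta,x,\eta)$, with constants $L_\theta$ in $\theta$ and $L_\eta$ in $\eta$;
\item[(iii)] $\varepsilon\varepsilon^\top\ge\sigma^2\mathrm{Id}$ for some $\sigma>0$.
\end{enumerate}
\end{itemize}
Then \eqref{eq:model} has the form \eqref{eq:sde} with $f_0=0$ and
\[
b=\varepsilon^\top(\varepsilon\varepsilon^\top)^{-1}f,\qquad\vartheta=(\theta,\eta^N),\qquad\Sigma=\Theta\times[-1,1]^q,\qquad
\dd=\frac{L_\theta|\theta-\theta'|+L_\eta|\eta-\eta'|}\sigma.
\]
A component with Lipschitz constant zero is dropped from the signal. Define
\[
\kappa=\frac{L_\theta w(\Theta)+L_\eta q}\sigma,\qquad\chi=\frac{L_\eta\sqrt{qT}}\sigma.
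\]
Gaussian width is additive over products, so \eqref{eq:mm} gives $\gamma_N\le C\kappa$.

For deterministic paths $v$ in $\Theta$ and $\eta$ in $[-1,1]^q$, let $(\Psi^v\eta)(t)$ be the mean of $\rho(X(t))$ under $\mu^{(v,\eta)}$. By \eqref{eq:girsanov} and Pinsker's inequality,
\begin{equation}\label{eq:volterra}
|\Psi^v\eta(t)-\Psi^v\eta'(t)|^2\le\frac{\chi^2}T\int_0^t|\eta-\eta'|^2ds.
\end{equation}
Picard iteration gives a unique fixed point $\eta^v$, measurable in $v$. The law $\mu^{(v,\eta^v)}$ is that of the McKean--Vlasov dynamics, whose marginals solve the nonlinear FPK equation. The deterministic problem proposed by \cite{BCL} is
\[
V=\inf_vJ(v),\qquad J(v)=\lc\mu^{(v,\eta^v)},\ell\rc+\mathcal R(v).
\]

Two further constants enter the rate. Let $\Gamma$ be the least number such that
\[
\|\eta-\eta^v\|\le\Gamma\,\|\eta-\Psi^v\eta\|\qquad\text{for all }v,\eta.
\]
It measures the stability of the limiting equation. By \eqref{eq:volterra} and Gronwall's lemma, $\Gamma\le\sqrt2\,e^{\chi^2}$. Let $M_\ell^2$ be the supremum of $\E\,\ell(Z^1)^2$ over all $\Sigma$-valued signals. It is at most $1$ if $\ell\le1$. By standard moment estimates, it is finite for the quadratic loss and compactly supported data of \cite{BCL}.

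\begin{theorem}\label{thm:value}
Let {\bf(A$_f$)} hold and $M_\ell<\infty$.
\begin{enumerate}
\item[\rm(i)] For every $N$,
\[
|V_N-V|\le e_N:=\frac{CM_\ell}{\sqrt N}\Big(\kappa\sqrt T+\chi\Gamma\sqrt{1+\kappa^2T}\Big).
\]
Every minimizer $\theta_N$ of $J_N$ satisfies $\E J(\theta_N)\le V+2e_N$.
\item[\rm(ii)] If $L_\eta=0$ and $\ell\le1$, then
\[
0\le V-V_N\le C\min\big\{1,\gamma_N\sqrt{T/N}\big\}.
\]
For all $\Theta,L_\theta,\sigma,N,T$, there is such a problem, with $\mathcal R=0$ and deterministic data, for which $V-V_N\ge c\min\{1,\gamma_N\sqrt{T/N}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\ell$ has second moment at most $M_\ell^2$ under $P$ and $P'$. The Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le H(P|P')$ give
\begin{equation}\label{eq:hell}
|\lc P-P',\ell\rc|\le2M_\ell\sqrt{H(P|P')}.
\end{equation}
Fix any control $\theta$. By \eqref{eq:hell} and \eqref{eq:entropy},
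\begin{equation}\label{eq:first}
\Big|\frac1N\sum_i\E\,\ell(Z^i)-\E\lc\mu^{(\theta,\eta^N)},\ell\rc\Big|\le2M_\ell\sqrt{2I/N}.
\end{equation}
Apply Corollary~\ref{cor:conc}(i) to each coordinate of $\rho(X(t))$, and integrate in $t$. This gives $\E\|\eta^N-\Psi^\theta\eta^N\|^2\le qT(8I+3)/N$. By \eqref{eq:hell}, \eqref{eq:girsanov} and the definition of $\Gamma$,
\[
\E\big|\lc\mu^{(\theta,\eta^N)}-\mu^{(\theta,\eta^\theta)},\ell\rc\big|
\le\sqrt2M_\ell\frac{L_\eta}\sigma\,\E\|\eta^N-\eta^\theta\|
\le\sqrt2M_\ell\,\chi\Gamma\sqrt{\frac{8I+3}N}.
\]
Since $I\le C\kappa^2T$, we have shown that
\[
\E J(\theta)-e_N\le J_N(\theta)\le\E J(\theta)+e_N\qquad\text{for every }\theta.
\]
Deterministic controls give $V_N\le V+e_N$. The pathwise inequality $J(\theta)\ge V$ gives $V_N\ge V-e_N$. For a minimizer, $\E J(\theta_N)\le V_N+e_N\le V+2e_N$. This proves (i).

If $L_\eta=0$, then $J_N(v)=J(v)$ for deterministic $v$, so $V_N\le V$. The upper bound in (ii) follows from \eqref{eq:first} and $0\le\ell\le1$.

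For the lower bound, take the system of Section~\ref{sec:lower}, with the state multiplied by $\sigma$, and $\ell=\mathbf 1_{\{X_2(T)\le0\}}$. Let $\omega\to\infty$. By \eqref{eq:average}, $V\to1/2$. The cost of the greedy feedback tends to $\mathbb P(g\le-\beta\sqrt T)$, with $g$ standard normal. The difference is at least $c\min\{1,\beta\sqrt T\}$.
\end{proof}

\subsection{Dynamics Linear in the Control}

Here $\Theta\subset\R^m$ may be any closed set. The bounds below contain none of $T$, $d$ and $m$.

\begin{theorem}\label{thm:fast}
Let $f=f_0(t,x)+\varepsilon\Phi(t,x)\theta$, with $f_0,\Phi$ as in {\bf(A$_\Phi$)}, and let $0\le\ell\le1$.
\begin{enumerate}
\item[\rm(i)] If $\mathcal R(v)\ge\lambda\|v\|^2$ with $\lambda>0$, then $0\le V-V_N\le\Lambda\sqrt{V/(\lambda N)}$.
\item[\rm(ii)] Suppose that $J(v)\ge V+\alpha\|v-v^*\|^2$ for all $v$, for some $v^*$ and $\alpha>0$. Then
\[
0\le V-V_N\le\frac{\Lambda^2}{4\alpha N},\qquad\E\|\theta_N-v^*\|^2\le\frac{\Lambda^2}{\alpha^2N}
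\]
for every minimizer $\theta_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
As before, $V_N\le V$. It suffices to consider controls with $J_N(\theta)\le V$. For these, $\E J(\theta)\le V+1$. Theorem~\ref{thm:linear} and Pinsker's inequality give
\[
J_N(\theta)\ge\E J(\theta)-\frac{\Lambda D}{\sqrt N},\qquad D^2=\E\|\theta-v^0\|^2.
\]
For (i), take $v^0=0$ and note that $\lambda D^2\le V$. For (ii), take $v^0=v^*$. Then $D<\infty$, and
\[
V\ge J_N(\theta)\ge V+\alpha D^2-\frac{\Lambda D}{\sqrt N}\ge V-\frac{\Lambda^2}{4\alpha N}.
\]
Both claims follow.
\end{proof}

\section{Connection to Deep Residual Networks}\label{sec:resnet}

In the interpretation of \cite{BCL}, $T$ is the depth of a residual network, $\theta$ collects its weights, and $\eta^N$ holds the statistics used in batch normalization. The test law $\mu^{(\theta,\eta^N)}$ then describes a new input, processed with the weights and the batch statistics stored from training. Those statistics depend on the injected noise even when the weights do not. Noise-dependent signals therefore arise in this model for every training rule.

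Let {\bf(A$_f$)} hold, and let $|g|\le1$ be a loss. By Corollary~\ref{cor:conc}(i), with probability at least $1-\sqrt2e^{-u}$,
\[
\Big|\frac1N\sum_{i=1}^Ng(Z^i)-\lc\mu^{(\theta,\eta^N)},g\rc\Big|\le\sqrt{\frac{8(C\kappa^2T+u)}N}.
\]
The constant $\Gamma$ is absent. So training and test losses agree whenever $\kappa^2T$ is small compared with $N$, however unstable the network is.

\begin{remark}\label{rem:dropout}
The entropy bound fails if the weights also set the noise amplitude, as in models of dropout. Take $dX^i=\vartheta\,dW^i$ in dimension one, with $X^i(0)=0$, $\Sigma=[1,2]$ and $T=2$. Let $\vartheta=1$ on $[0,1]$. On $(1,2]$, let $\vartheta=\phi(W^1(1))$ for a strictly increasing $\phi:\R\to[1,2]$. Consider the event that the quadratic variation of $X$ on $[1,2]$ equals $\phi(X(1))^2$. It has probability one under $P_1$ and zero under $\bar P$. Hence $H(P_1|\bar P)=\infty$ for every $N$.
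\end{remark}

\section{Concluding Remarks and Future Directions}\label{sec:concl}

We have determined the largest effect that a shared feedback can have on the path law of a sample, for every sample size, horizon and compact signal space. This gives rates for the sampled optimization problem without convexity and without a derivative penalty.

The results have three limitations. The noise must act in the directions that the signal controls, and Theorem~\ref{thm:value} assumes i.i.d.\ samples and a bounded $\rho$; the qualitative theorem of \cite{BCL} needs none of these conditions. With interaction, the comparison with the nonlinear FPK equation involves $\Gamma$, which we bound only exponentially in $T$. Finally, the example in Section~\ref{sec:lower} oscillates rapidly in the state, so sharpness refers to the class {\bf(A$_\Sigma$)}, where the Lipschitz constant in the state is unrestricted.

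It would be interesting to replace the uniform metric on drifts by a complexity suited to discontinuous families, such as threshold activations. In view of Remark~\ref{rem:dropout}, controlled noise will require a distance weaker than relative entropy.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
For an $\R^m$-valued signal, let $\vartheta^n$ on each interval be the average of $\vartheta$ over the preceding interval, and $0$ on the first. These are step signals, and they converge to $\vartheta$ in $L^2(0,T)$ pathwise.

For compact $\Sigma$, first round $\vartheta$ to a finite net. Identify the points of the net with the coordinate vectors of a Euclidean space, take delayed averages as above, and round to a nearest coordinate vector. The result differs from the net-valued signal on a set of times whose expected measure tends to zero. Refining the net slowly with $n$ gives $\E\int\dd(\vartheta^n,\vartheta)^2dt\to0$. Pass to an almost surely convergent subsequence.

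The rest is deterministic. Let $v^n\to v$ in the above sense, let $w$ be a continuous path, and put $\tilde f=f_0+\varepsilon b$. Write $\underline s$ for the grid point to the left of $s$. At grid points, the scheme \eqref{eq:euler} agrees with
\[
x^n(t)=x_0+\int_0^t\tilde f(s,v^n(s),x^n(\underline s))\,ds+\varepsilon w(t).
\]
The Lipschitz constant of $\tilde f(s,v^n(s),\cdot)$ and its value at $0$ are bounded in $L^2(0,T)$, uniformly in $n$. By Gronwall's lemma, the $x^n$ are uniformly bounded, and hence equicontinuous. Every limit point solves the equation driven by $v$ and $w$, which has a unique solution. So $x^n$ and its linear interpolation converge uniformly to that solution.

Taking $w=W^i$ gives $Z_n^i\to Z^i$. Integrating over fresh data and a fresh Brownian path gives the weak convergence of the test laws.
\end{proof}

\medskip
The proof of Lemma~\ref{lem:random} uses \eqref{eq:mm} and three further known facts.
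\begin{itemize}
\item[(F1)] Every finite metric space $(S,\dd)$ has a subset $S'$ and an ultrametric $\mathsf u\le\dd$ on $S'$ such that $\gamma_2(S',\mathsf u)\ge c\,\gamma_2(S,\dd)$. This is due to \cite{Tal87}; see also \cite{MN}. The definitions of $\gamma_2$ used there are equivalent to ours up to universal constants \citep{Tal01}.
\item[(F2)] Let $(\alpha_j)$ and $(\alpha_j')$ be finite sequences of independent symmetric variables. Suppose that $\mathbb P(|\alpha_j|>t)\le K\,\mathbb P(|\alpha_j'|>t)$ for all $j$ and $t>0$, with $K\ge1$. Then $\E\,\mathsf n(\sum_j\alpha_jx_j)\le K\,\E\,\mathsf n(\sum_j\alpha_j'x_j)$ for all vectors $x_j$ and every seminorm $\mathsf n$ \citep[Lemma~4.6]{LT}.
\item[(F3)] If $\xi$ is $N^{-1/2}$ times a sum of $N$ independent random signs, then $\mathbb P(|\xi|\ge t)\ge ce^{-Ct^2}$ for $0\le t\le\sqrt N$; see \cite{MS}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
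Choose $S\subset\Sigma$ with $|S|\le2^N$ and $\gamma_2(S,\dd)\ge\gamma_N/2$. Take $S'$ and $\mathsf u$ from (F1), so that $\gamma':=\gamma_2(S',\mathsf u)\ge c\gamma_N$. Let $\mathsf u_-$ and $\mathsf u_+$ be the smallest and largest nonzero values of $\mathsf u$. Below, $l$ ranges over the integers with $\mathsf u_-/2\le2^{-l}<\mathsf u_+$. Thus $\sum_l2^{-l}\le2\mathsf u_+\le4\gamma'$.

For each $l$, the closed $\mathsf u$-balls of radius $2^{-l}$ partition $S'$. Let $B_l(s)$ be the ball containing $s$. For a family $\alpha=(\alpha_{l,B})$ indexed by levels and balls, put
\[
G^\alpha(s)=\sum_l2^{-l}\alpha_{l,B_l(s)}.
\]
We have $B_l(s)\ne B_l(s')$ exactly when $2^{-l}<\mathsf u(s,s')$. If the $\alpha_{l,B}$ are signs, it follows that $G^\alpha/4$ is $1$-Lipschitz for $\mathsf u$, and hence for $\dd$. If they are independent standard normal variables $g_{l,B}$, then $\E(G^g(s)-G^g(s'))^2\ge\mathsf u(s,s')^2/2$. By \eqref{eq:mm}, $\E\max G^g\ge c\gamma'$.

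Truncate these variables by $g'=g\mathbf 1_{\{|g|\le K\sqrt N\}}$. Each level has at most $2^N$ balls, so
\[
\E\max|G^g-G^{g'}|\le\sum_l2^{-l}\,2^Ne^{-K^2N/2}\le4\gamma'\big(2e^{-K^2/2}\big)^N.
\]
For a large universal $K$, this gives $\E\max G^{g'}\ge c\gamma'$.

Let $\xi_{l,B}$ be independent copies of the variable in (F3). For a large universal $K'$, (F3) gives $\mathbb P(|g'|>t)\le K'\,\mathbb P(K'|\xi|>t)$ for all $t>0$. Apply (F2) with the seminorm $\max-\min$. For a symmetric process, its mean is twice the mean of the maximum. We obtain
\begin{equation}\label{eq:binom}
\E\max_{S'}G^\xi\ge c\,\gamma_N.
\end{equation}

Let $\phi=G^\alpha/4$, with independent random signs $\alpha_{l,B}$. Extend each of its finitely many realizations to a $1$-Lipschitz function on $\Sigma$, and multiply by one more independent sign. The law on $S'$ is unchanged, and now $\E\phi(v)=0$ for every $v\in\Sigma$. For independent copies $\phi_i$, the process $\frac1N\sum_i\phi_i$ on $S'$ has the law of $G^\xi/(4\sqrt N)$. By \eqref{eq:binom}, its expected maximum is at least $c\gamma_N/\sqrt N$.

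Finally, realize $\phi$ as $\varphi_0(u,\cdot)$, with $u$ uniform on $\mathbb T$ and $\varphi_0$ piecewise constant in $u$. Let $\varphi$ be the convolution of $\varphi_0$ in $u$ with a narrow smooth probability density. This preserves the zero mean and the Lipschitz bound in $v$, and makes $\varphi$ uniformly Lipschitz in $u$. Since $S'$ is finite, a sufficiently narrow density changes the expected maximum by at most half.
\end{proof}

\end{document}
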